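# What the vote among LOVO solutions elects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust fitting method of Castelani, Lopes, Shirabayashi and Sobral solves a Low Order-Value Optimization (LOVO) problem for every number of trusted points and returns the solution with the most neighbours within a tolerance. We determine what this vote selects as the number $r$ of data points grows, for all tolerances between $r^{-1}\,\mathrm{polylog}\,r$ and $o(r^{-1/2})$. If the model has at least two parameters, the vote selects the trimming level of smallest gross-error sensitivity, without knowing the noise law. Under Gaussian noise it rejects the outliers together with 3.26% of the regular points, and its efficiency is 79.4%. With one parameter, the selected level has no deterministic limit. A simple weighting of the votes selects the level of smallest variance instead. Under Gaussian noise the weighted vote recovers the fraction of outliers and is fully efficient. The proofs approximate the whole sequence of LOVO solutions by a Brownian path, with error $1/r$ up to logarithms, and locate its thickest point.

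## 1 Introduction

We study a question about fitting a model $\phi(x,t)$, with parameters $x\in\mathbb R^n$, to points $(t_i,y_i)$, $i=1,\dots,r$, of which an unknown number are outliers. Let $F_i(x)=y_i-\phi(x,t_i)$. The LOVO function [2] with $p$ trusted points is

$$S_p(x)=\min_{|\mathcal C|=p}\ \sum_{i\in\mathcal C}\tfrac12F_i(x)^2 .\tag{1}$$

A global minimizer $\bar x_p$ of $S_p$ is a least trimmed squares estimate [15]. Its *cut-off* $\tau_p$ is the $p$-th smallest of the numbers $|F_i(\bar x_p)|$.

To avoid prescribing $p$, Castelani, Lopes, Shirabayashi and Sobral [5] compute a solution for every $r/2\le p\le r$ and hold a vote. Given a tolerance $\epsilon$, they elect an index $\hat p$ that maximizes

$$\#\{q:\ \|\bar x_p-\bar x_q\|<\epsilon\}.\tag{2}$$

They report good fits, but also an excess of declared outliers. With 100 points and one outlier, about eleven regular points are rejected for their linear and cubic models. Our question is what the vote actually estimates.

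The asymptotic theory of $\bar x_p$ for fixed $p/r$ is well developed [6], and limit theorems indexed by $p$ exist for the related Forward Search [12]. The usual linear expansions have a remainder of order about $r^{-3/4}$, so they cannot resolve smaller balls in (2). The closest result that passes this barrier is due to Portnoy [14]. It concerns linear regression quantiles over a compact range of levels, and uses density expansions under a Cramér-type condition on the design. Our approximation concerns trimmed least squares, allows nonlinear models, and extends to the last regular point. It adapts Kurtz's method of random time changes [13].

Other rules choose $p$ from the residuals or from the optimal values [1, 4]. Choosing a trimming proportion by estimated variance goes back to Jaeckel [11], and robust regression with full Gaussian efficiency is achieved in [10]. Drees, de Haan and Resnick [9] used the time spent by a path of estimators near the true value to compare Hill plots. We know of no earlier analysis of the rule (2). Ours rests on the work of Dembo, Peres, Rosen and Zeitouni on thick points of Brownian motion [7, 8].

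The main results are the following.

- The sequence $(\bar x_p)$ is within $r^{-1}\,\mathrm{polylog}\,r$ of a rescaled Brownian path, after a contiguous change of measure (Theorem 2.7).
- For $n\ge2$ the elected trimming level converges to the one of smallest gross-error sensitivity (Theorem 3.4 and Corollary 4.1). The limit does not depend on the model, the design or the tolerance in the stated range. For $n=1$ there is no deterministic limit (Proposition 3.5).
- If each vote is weighted by the share of the last trusted point in $S_p$, the level of smallest asymptotic variance is elected. No estimate of the noise density is needed (Corollary 4.2).

Section 2 describes the sequence of solutions and Section 3 analyses the vote. Section 4 treats particular weights and tolerances, and Section 5 gives conclusions.

## 2 The path of LOVO solutions

All limits are taken as $r\to\infty$, with the model and the law of the regular points fixed. Each $\bar x_p$ is any measurably chosen global minimizer. The following assumption holds throughout.

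**Assumption 2.1.**

(a) The model has an additive constant: $\phi(x,t)=x_1+\psi(x_2,\dots,x_n,t)$. Here $x\in\mathbb R\times\Theta$, with $\Theta$ compact and convex, and $t$ lies in a compact set. The function $\psi$ and its derivatives in $x$ up to order three are continuous.

(b) The *regular* points $i=1,\dots,m$ are i.i.d., with $y_i=\phi(x^*,t_i)+\xi_i$. The point $x^*$ is interior and $\xi_i$ is independent of $t_i$. With $a_i=\nabla_x\phi(x^*,t_i)$, the matrix $\Sigma=E\,a_ia_i^T$ is invertible. Only $x=x^*$ satisfies $\phi(x,t_1)=\phi(x^*,t_1)$ almost surely.

(c) The density $f$ of $\xi_i$ is even, positive, $C^2$ and strictly decreasing on $[0,\infty)$. Moreover $f(u)\le Ce^{-c|u|}$ and $(\log f)''$ is bounded.

(d) The other $k=r-m\ge 0$ points are nonrandom *outliers*, with $k\le r/5$ and $k/r\to\eta$. Their errors $y_i-\phi(x^*,t_i)$, ordered as $\omega_1\le\dots\le\omega_k$, are at least $\log^2r$.

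The four regression models tested in [5] have an additive constant. Condition (c) covers Gaussian and logistic noise and finite scale mixtures of Gaussians. Random outliers that are independent of the regular points are covered by conditioning.

Let $s_0$ satisfy $\int_{-s_0}^{s_0}f=1/3$, let $T=\log^2r$, and define

$$\alpha(\tau)=\int_{-\tau}^{\tau}f,\quad v(\tau)=\int_{-\tau}^{\tau}u^2f(u)\,du,\quad h(\tau)=\alpha(\tau)-2\tau f(\tau),\quad \gamma(\tau)=\frac{\tau}{h(\tau)},\quad \theta(\tau)=\int_{s_0}^{\tau}\gamma^2d\alpha .\tag{3}$$

Since $h'=-2\tau f'$, the function $h$ increases from $0$ to $1$. Also $\theta(\infty)<\infty$ and $\max_i|\xi_i|=O_P(\log r)$.

We write $U=\tilde O(V)$ if, for some constant $C$ and with probability tending to one, $\|U\|\le V\log^Cr$ simultaneously for all parameter values under consideration. The letters $c,C$ denote positive constants that may change from line to line.

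We first separate the solutions that trust an outlier from those that do not.

**Lemma 2.2.** *With probability tending to one, $\bar x_p$ trusts no outlier for $r/2\le p\le m$, and it trusts every regular point for $p\ge m$. Moreover,*

$$\|\bar x_{m+j}-\bar x_{m+j'}\|\ge \frac cr\,(\omega_{j+1}+\dots+\omega_{j'}),\qquad 0\le j<j'\le k .$$

*Proof.* Shift the parameters so that $x^*=0$. Write $F_i(x)=o_i(x)-x_1$, and put $\Gamma=\max|\xi_i|+2\sup|\psi|=o_P(\log^2r)$. Then $|o_i|\le\Gamma$ for regular points, and $o_i$ is within $\Gamma$ of the error for outliers.

Let $\mathcal C$ attain the minimum in (1) at $\bar x_p$. The first coordinate of $\bar x_p$ is the mean of the $o_i$ over $\mathcal C$. Suppose that $\mathcal C$ contains an outlier, and let $U=\max_{\mathcal C}o_i$. Since $k/p\le2/5$, the mean lies in $[-\Gamma,\Gamma+2U/5]$. Every regular residual is thus at most $2\Gamma+2U/5$, while the residual belonging to $U$ is at least $3U/5-\Gamma$, which is larger. Hence $\mathcal C$ contains all regular points and every point with $o_i<U$. This proves the first two claims.

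It also shows that $(\bar x_p)_1=\bar o_p(\bar x_p)$ for $p\ge m$, where $\bar o_p(x)$ is the mean of the $p$ smallest $o_i(x)$. The functions $\bar o_p$ are uniformly Lipschitz, and

$$\bar o_{m+j}-\bar o_{m+j-1}=\frac{o_{(m+j)}-\bar o_{m+j-1}}{m+j}\ge\frac{\frac34o_{(m+j)}-\Gamma}{r}\ge\frac{\omega_j}{2r}.$$

Summing these inequalities at $x=\bar x_{m+j'}$ gives the last claim. ∎

In the rest of this section $r/2\le p\le m$, so the outliers can be deleted. In all remaining proofs we use affine coordinates in which $x^*=0$ and $\Sigma=I$. The unit ball of the norm in (2) becomes an open ellipsoid $K$.

Put $u_i=|\xi_i|$ and $\zeta_i=\operatorname{sign}(\xi_i)a_i$. These are independent. The law $\mu$ of $\zeta_i$ is symmetric, has covariance $I$, and is supported in a ball $\|\zeta\|\le A$. For $\|z\|\le s_0/A$ and $\tau\ge s_0$, define

$$\mathcal I(z,\tau)=\{i\le m: u_i\le\tau+\zeta_i^Tz\},\qquad G(z,\tau)=\sum_{i\in\mathcal I(z,\tau)}\zeta_i(u_i-\zeta_i^Tz).\tag{4}$$

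Equivalently, $\mathcal I(z,\tau)$ is the set where $|\xi_i-a_i^Tz|\le\tau$, and the summands of $G$ are $a_i(\xi_i-a_i^Tz)$. Let $H_i=\nabla_x^2\phi(0,t_i)$. Uniformly in $z,z'$, in $\tau\le T$ and in $d\ge0$,

$$\#\{i:|u_i-\zeta_i^Tz-\tau|\le d\}=\tilde O(1+md),\tag{5}$$

$$G(z,\tau)-G(z',\tau)=-mh(\tau)(z-z')+\tilde O\Big(1+m\|z\|^2+m\|z'\|^2+\sqrt{m\|z-z'\|}\Big),\tag{6}$$

$$G(z,\tau),\quad\sum_{\mathcal I(z,\tau)}\zeta_i\zeta_i^T-m\alpha(\tau)I,\quad\sum_{\mathcal I(z,\tau)}(\xi_i-a_i^Tz)H_i\quad\text{are all }\ \tilde O(\sqrt m+m\|z\|).\tag{7}$$

Indeed, the means are computed from $\int_{-\tau}^\tau uf(u+d)\,du=-h(\tau)d+O(d^2)$. The summands are $O(T)$, and those of the difference in (6) have variance $O(T^2\|z-z'\|)$. Bernstein's inequality gives the bounds on a grid of mesh $m^{-2}$. Monotonicity in $d$ extends (5) off the grid, and (5) then extends the other two.

**Lemma 2.3.** *Uniformly in $p$, we have $\bar x_p=\tilde O(m^{-1/2})$, $G(\bar x_p,\tau_p)=\tilde O(1)$ and $\alpha(\tau_p)=p/m+o_P(1)$. In addition,*

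$$mh(\tau_p)\,\bar x_p=G(0,\tau_p)+\tilde O(m^{1/4}).\tag{8}$$

*Proof.* For every $\lambda$ we have $2S_p(x)\ge\sum_{i\le m}\min(F_i(x)^2,\lambda^2)-(m-p)\lambda^2$. Equality holds at $x=0$ for the order statistic $\lambda=u_{(p)}\in[s_0,T]$. For this $\lambda$, therefore,

$$\sum_{i\le m}\big[\min(F_i(\bar x_p)^2,\lambda^2)-\min(\xi_i^2,\lambda^2)\big]\le0 .$$

For fixed $x$ and $\lambda$, let $d=\phi(x,t)-\phi(0,t)$. The mean of a summand given $t$ is

$$\int_0^\lambda2s\,[P(|\xi|\le s)-P(|\xi-d|\le s)]\,ds .$$

This increases with $\lambda$ and with $|d|$, and its second derivative at $d=0$ is $2h(\lambda)$. It is therefore at least $c\min(d^2,1)$. By (a) and (b), its average over $t$ is at least $c\min(\|x\|^2,1)$. The proof of Lemma 2.2 gives $\|\bar x_p\|\le T$, so Hoeffding's inequality on a grid yields $\bar x_p=\tilde O(m^{-1/4})$. As $|\tau_p-u_{(p)}|\le C\|\bar x_p\|$, the claim on $\alpha(\tau_p)$ follows.

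The point $x=\bar x_p$ is now interior, so $\sum_{\mathcal C}F_i(x)\nabla\phi(x,t_i)=0$. Here

$$F_i(x)=\xi_i-a_i^Tx+O(\|x\|^2),\qquad \nabla\phi(x,t_i)=a_i+H_ix+O(\|x\|^2).$$

By (5), the sets $\mathcal C$ and $\mathcal I(x,\tau_p)$ differ in $\tilde O(1+m\|x\|^2)$ indices. With (7), this gives $G(x,\tau_p)=\tilde O(1+m\|x\|^2)$, which is $\tilde O(\sqrt m)$. Then (6) with $z'=0$ gives $x=\tilde O(m^{-1/2})$, whence $G(x,\tau_p)=\tilde O(1)$ and (8). ∎

The expansion (8) is of classical type. Its remainder comes from comparing the trusted band with a band centred at $x^*$. To remove it, we widen the band continuously and let its centre $z(\tau)$ follow the solution. Algorithm 1 does this and is used only in the proofs.

> **Algorithm 1** (revealing the data).
> Let $g=G(0,s_0)$, $b=1/(2nA)$, $\delta=m^{-1}\log^4r$, $s_j=s_0+j\delta$ and $z(s_0)=0$. Repeat for $j=0,1,\dots$ until time $T$.
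>
> 1. On $(s_j,s_{j+1}]$, move $z$ towards $Y(s_j)$ with constant velocity $\dot z$, at speed $\min\{b,\|Y(s_j)-z(s_j)\|/\delta\}$.
> 2. Reveal each point with $u_i>s_0$ at the time $\sigma_i$ at which $\sigma_i+\zeta_i^Tz(\sigma_i)=u_i$.
> 3. Update
> $$Z(\tau)=\sum_{\sigma_i\le\tau}\zeta_i-m\int_{s_0}^\tau\dot z\,d\alpha,\qquad Y(\tau)=\frac1m\Big(\frac g{h(s_0)}+\int_{s_0}^\tau\gamma\,dZ\Big).\tag{9}$$

Since $|\zeta^T\dot z|\le1/2$, each front $\tau+\zeta^Tz(\tau)$ increases strictly. The *record* of the algorithm consists of $g$ and the revealed pairs $(\sigma_i,\zeta_i)$, and $P$ denotes its true law. Let $Q$ be the law under which $g\sim\mathcal N(0,mv(s_0)I)$ and the pairs arrive with predictable intensity

$$m\,(1+\zeta^T\dot z(\tau))\,d\alpha(\tau)\,\mu(d\zeta).\tag{10}$$

Under $Q$, the process $Z$ is a martingale.

**Lemma 2.4.** *$P$ is contiguous to $Q$: if $Q(E_r)\to0$, then $P(E_r)\to0$.*

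*Proof.* Let $P'$ be the law of the record when $g\sim\mathcal N(0,mv(s_0)I)$ and the points with $u>s_0$ form an independent Poisson process of intensity $2mf(u)\,du\,\mu(d\zeta)$.

Under $P$, given those points, $g$ is a sum of $m/3+o_P(m)$ bounded centred i.i.d. vectors. The sum of $n$ of them has a nonzero absolutely continuous part, because $\zeta_1,\dots,\zeta_n$ are linearly independent with positive probability. For such sums the central limit theorem holds in total variation (Prokhorov's theorem; see [3]). Furthermore, the ratio of the $\mathrm{Bin}(m,2/3)$ and $\mathrm{Poi}(2m/3)$ probabilities at $j$ equals $P(\mathrm{Poi}(m/3)=m-j)/P(\mathrm{Poi}(m)=m)\le C$. Hence $P(E_r)\le CP'(E_r)+o(1)$.

In each block the fronts sweep an unexplored region that is determined by the past. Under $P'$ the intensity is therefore (10) multiplied by $\lambda=f(\tau+\zeta^Tz)/f(\tau)$. Let $T_L$ be the first time at which $\|z\|=L/\sqrt m$, or $T$ if there is none. By (c), for large $r$ we have $|\lambda-1|\le C\tau\|z\|\le1$ up to $T_L$, with $C$ independent of $L$.

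Up to $T_L$, the process $Y$ is thus a $P'$-martingale with second moment at most $C/m$, plus a drift bounded by $C\int\tau^2\|z\|\,d\alpha$. By Step 1, $\|z(\tau)\|\le\sup_{s\le\tau}\|Y(s)\|$. The inequalities of Gronwall and Doob give $P'(T_L<T)\le C/L^2$.

For the record stopped at $T_L$, the relative entropy of $P'$ with respect to $Q$ is the $P'$-mean of the integral of $\lambda\log\lambda-\lambda+1\le(\lambda-1)^2$ against (10). This is at most $CL^2$. The entropy inequality yields

$$P'(E_r)\le\frac C{L^2}+\frac{CL^2+\log2}{\log(1/Q(E_r))}.$$

Let $r\to\infty$ and then $L\to\infty$. ∎

Consequently, every $\tilde O$ bound on the record that is proved under $Q$ also holds under $P$. Put $s'=s_0+m^{-1/2}\log^2r$.

**Lemma 2.5.** *Under $Q$ and under $P$,*

$$z,\,Y=\tilde O(m^{-1/2})\ \text{ on }[s_0,T],\qquad z-Y=\tilde O(m^{-1})\ \text{ on }[s',T].\tag{11}$$

*Under $P$, we have $G(z(\tau),\tau)=\tilde O(1)$ on $[s',T]$.*

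*Proof.* Under $Q$, the martingale $mY$ has jumps $O(T)$. Its bracket has rate $O(m)$ and total $O(m)$. Doob's inequality gives the first bound. By Bernstein's inequality for martingales, the oscillation of $Y$ on every block is $O(m^{-1}\log^3r)\le b\delta/2$, with probability tending to one. The errors $d_j=\|Y(s_j)-z(s_j)\|$ then satisfy

$$d_{j+1}\le(d_j-b\delta)^++b\delta/2 .$$

Since $d_0=O_P(m^{-1/2})$, they fall below $b\delta$ before time $s'$ and remain there. This proves (11).

Let $D(\tau)=g+\sum_{\sigma_i\le\tau}\zeta_iu_i-m\alpha(\tau)z(\tau)$, where $u_i=\sigma_i+\zeta_i^Tz(\sigma_i)$. We have

$$\sum_{\sigma_i\le\tau}\zeta_i\sigma_i=\int s\,dZ+m\int2sf(s)\,dz,\qquad\sum_{\sigma_i\le\tau}\zeta_i\zeta_i^Tz(\sigma_i)=m\int z\,d\alpha+R(\tau).$$

Here $R$ is a $Q$-martingale, because the third moments of $\mu$ vanish. Its bracket is at most $Cm\sup\|z\|^2$, so $R=\tilde O(1)$. Using $s\,dZ=mh\,dY$ and integrating by parts,

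$$D(\tau)=g+m\int_{s_0}^\tau h\,d(Y-z)+R=mh(\tau)(Y-z)(\tau)-m\int_{s_0}^\tau(Y-z)\,dh+R .$$

By (11) and the length of $[s_0,s']$, this is $\tilde O(1)$ for $\tau\ge s'$. Finally, under $P$, (7) gives $G(z(\tau),\tau)-D(\tau)=\tilde O(1)$. ∎

The marks $\zeta_i$ are biased by the velocity, so they are not independent. However, (10) is affine in $\dot z$. This allows us to build the record from finitely many independent processes and to proceed as in [13].

**Lemma 2.6.** *A record with law $Q$ can be coupled with a standard Brownian motion $B$ in $\mathbb R^n$ so that, on $[s',T]$,*

$$z(\tau)=Y(s_0)+m^{-1/2}B(\theta(\tau))+\tilde O(m^{-1}).$$

*Proof.* Let $e_1,\dots,e_{2n}$ be the coordinate vectors and their negatives. Put

$$\mu_l=(1+\zeta^Te_l/A)\,\mu,\qquad\pi_l=\frac1{2n}+\frac A2e_l^T\dot z,\qquad\Lambda_l(\tau)=m\int_{s_0}^\tau\pi_l\,d\alpha .$$

Each $\mu_l$ is a probability measure with second moment matrix $I$. The $\pi_l$ are positive with sum one, and $\sum_l\pi_l\mu_l=(1+\zeta^T\dot z)\mu$. Let $Z_l$ be independent compensated compound Poisson processes with rate one and jump laws $\mu_l$. Running them with the clocks $\Lambda_l$, block by block, produces a record with law $Q$, for which $Z=\sum_lZ_l(\Lambda_l)$.

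The first $m$ partial sums of centred i.i.d. vectors with covariance $I$ and an exponential moment can be coupled with Brownian motion within $O_P(\log m)$ [17]. Interpolating between integer times, we obtain Brownian motions $W_l$ with $Z_l-W_l=\tilde O(1)$ on $[0,m]$. We take the pairs $(Z_l,W_l)$ independent of each other and of $g$.

The clocks $\Lambda_l$ need not be adapted to the $W_l$. We therefore build a second system $\tilde z,\tilde Y,\tilde\Lambda_l$ by the same recursion and with the same $g$, but with $\tilde Z=\sum_lW_l(\tilde\Lambda_l)$. Given the past of this system, the increment of $\tilde Z$ over a block is a sum of independent Brownian motions whose rates add up to $m\,d\alpha$. Thus $\tilde Z$ is a Brownian motion in the clock $m\alpha$, and

$$\tilde Y(\tau)=Y(s_0)+m^{-1/2}B(\theta(\tau))$$

for a standard Brownian motion $B$. The proof of (11) applies to this system too.

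Let $d=m\sup_{[s',T]}\|z-\tilde z\|$. Since $\Lambda_l-\tilde\Lambda_l=mA\,e_l^T\int f\,d(z-\tilde z)$, integration by parts and (11) give $\Lambda_l-\tilde\Lambda_l=\tilde O(1+d)$ on $[s',T]$. The Brownian modulus of continuity then gives $Z-\tilde Z=\tilde O(1+\sqrt d)$ on that interval. On the short interval $[s_0,s']$ we have $Z-\tilde Z=\tilde O(\sqrt m)$. Integrating by parts in (9), and using $\gamma,\gamma'=\tilde O(1)$, we obtain $m(Y-\tilde Y)=\tilde O(1+\sqrt d)$ on $[s',T]$. By (11), $d=\tilde O(1+\sqrt d)$, so $d=\tilde O(1)$. ∎

**Theorem 2.7.** *On an extended probability space there are a random vector $x^0$ and a continuous process $B_r$ on $[0,\theta(\infty)]$, with law contiguous to Wiener measure, such that in the coordinates above*

$$\bar x_p=x^0+m^{-1/2}B_r(\theta(\tau_p))+\tilde O(m^{-1}),\qquad r/2\le p\le m.\tag{12}$$

*Moreover, uniformly over intervals $J\subset[\min_p\tau_p,T]$, and with $\alpha(J)=\int_Jd\alpha$,*

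$$\#\{p\le m:\tau_p\in J\}=m\alpha(J)+\tilde O\big(1+\sqrt{m\alpha(J)}\big).\tag{13}$$

*Proof.* Generate $B_r$ from the true record, using the conditional law of $B$ given the record in Lemma 2.6. Applying the same kernel to $P$ and $Q$ preserves contiguity.

By Lemmas 2.3 and 2.5, both $\bar x_p$ and $z(\tau_p)$ are $\tilde O(m^{-1/2})$, and $G(\cdot,\tau_p)=\tilde O(1)$ at both. By (6), the number $d=m\|\bar x_p-z(\tau_p)\|$ satisfies $d=\tilde O(1+\sqrt d)$. This proves (12).

The count $N(\tau)=|\mathcal I(z(\tau),\tau)|$ is nondecreasing, and $N(\tau_p)=p+\tilde O(1)$ by (5). Hence $\#\{p:\tau_p\le\tau\}=N(\tau)-r/2+\tilde O(1)$ for $\tau\ge\min_p\tau_p$. Under $Q$, the process $N-N(s_0)$ is Poisson with mean measure $m\,d\alpha$. Bernstein's inequality gives (13). ∎

## 3 The voting system

We allow the votes to have weights. Equal weights give the rule (2).

> **Algorithm 2** (weighted vote).
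>
> 1. Compute $\bar x_p$ and a weight $w_p$ for $r/2\le p\le r$.
> 2. Set $C_p=\sum_qw_q\,\mathbf 1\{\|\bar x_p-\bar x_q\|<\epsilon\}$.
> 3. Return any maximizer $\hat p$ of $C_p$, and $\bar x_{\hat p}$.

When the $\bar x_p$ are global minimizers, the preprocessing step of [5] can remove only $\bar x_r$. This does not affect the arguments below.

**Definition 3.1.** Let $\kappa\ge0$ be continuous on $[s_0,\infty]$. The weights have *profile* $\kappa$ if $0\le w_q\le r^{-1}\log^3r$ for all $q$ and, uniformly in $q\le m$,

$$mw_q=(\kappa(\tau_q)+o_P(1))\,\gamma(\tau_q)^2 .$$

A tolerance, which may depend on the data, is *admissible* if $\epsilon=o_P(r^{-1/2})$ and $P(\epsilon\ge r^{-1}\log^\nu r)\to1$. The constant $\nu$ is fixed in the proof of Lemma 3.3.

For a Brownian motion $B$, let $L_J(E)$ be the time spent in $E$ during the interval $J$. The next lemma is a variant, for ellipsoids, of results in [7, 8]. What matters is that the answer does not depend on $J$.

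**Lemma 3.2.** *Let $n\ge2$. There is $\lambda>0$ with the following property. Put $\chi(\rho)=\lambda\rho^2\log^2(1/\rho)$ if $n=2$, and $\chi(\rho)=\lambda\rho^2\log(1/\rho)$ if $n\ge3$. For every compact interval $J$ of positive length, almost surely as $\rho\to0$,*

$$\sup_{x\in\mathbb R^n}L_J(x+\rho K)\sim\sup_{x\in B(J)}L_J(x+\rho K)\sim\chi(\rho).$$

*Proof.* Let $n=2$. By [8], for Brownian motion stopped on leaving the unit disc, the largest occupation time of a disc of radius $\rho$ is almost surely asymptotic to $2\rho^2\log^2\rho$. By scaling and monotonicity, the same holds on every $J$.

A bounded Jordan measurable set $E$ can be covered by finitely many discs of total area arbitrarily close to $|E|$. Hence

$$\sup_xL_J(x+\rho E)\le(2|E|/\pi+o(1))\,\rho^2\log^2\rho .$$

Take a disc $D\supset K$, and let $x_\rho$ asymptotically maximize $L_J(x+\rho D)$. For $E\subset D$, apply the bound to $D\setminus E$. It follows that the bound for $E$ is attained at $x_\rho$. Taking $E=\beta K$ with $\beta$ small, we find a point $x\in B(J)$ in $x_\rho+\beta\rho K$. Then $x+\rho K\supset x_\rho+(1-\beta)\rho K$. Letting $\beta\to0$ proves the claim, with $\lambda=2|K|/\pi$.

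Let $n\ge3$. For $\beta\ge0$, let $\lambda_\beta$ be the largest eigenvalue on $L^2(K)$ of the Brownian $\beta$-resolvent. Then $\lambda_\beta\uparrow\lambda_0$ as $\beta\downarrow0$. The eigenvalue equation extends the positive eigenfunction to a positive continuous function $\varphi$ on $\mathbb R^n$ that vanishes at infinity. The process $\varphi(B(s))\exp(-\beta s+L_{[0,s]}(K)/\lambda_\beta)$ is a martingale. Stop it at the time $H_u$ when $L_{[0,s]}(K)$ reaches $u$. Taking first $\beta=0$ and then $\beta>0$ gives

$$\sup_yP_y(H_u<\infty)\le Ce^{-u/\lambda_0},\qquad P_0(H_u\le u^2)\ge c_\beta e^{-u/\lambda_\beta}-e^{-\beta u^2}.$$

Fix a small $\beta>0$. Every translate of $\rho K$ lies in a translate of $(1+\beta)\rho K$ centred on a lattice of mesh $c\beta\rho$. The expected number of these sets hit during $J$ is $O(\rho^{-2})$. Apply the first bound at their hitting times, with $u=2(1+\beta)\lambda_0\log(1/\rho)$. The first supremum exceeds $(1+\beta)^2\rho^2u$ with probability $O(\rho^{2\beta})$.

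Next take $u=2(1-\beta)\lambda_\beta\log(1/\rho)$ and split $J$ into pieces of length $\rho^2u^2$. Independently, each piece spends time $\rho^2u$ in the copy of $\rho K$ centred at its starting point with probability at least $c\rho^{2-2\beta}$. For small $\rho$, all of them fail with probability at most $\exp(-\rho^{-\beta})$. The Borel–Cantelli lemma along $\rho=(1+\beta)^{-j}$, monotonicity in $\rho$, and the limit $\beta\to0$ give the claim with $\lambda=2\lambda_0$. ∎

We now convert votes into occupation times. Put $\rho=\epsilon\sqrt m$, $\theta_q=\theta(\tau_q)$ and $X_q=\sqrt m(\bar x_q-x^0)$. We also regard $\kappa$ as a function of the time $s=\theta(\tau)$.

**Lemma 3.3.** *Let the weights have profile $\kappa$ and let $\epsilon$ be admissible. The interval $[\min_{q\le m}\theta_q,\theta(\infty)]$ can be divided into cells of length $\tilde O(1/m)$, each containing some $\theta_q$ with $q\le m$, so that the following holds. Uniformly in $x$ and in unions $U$ of cells, the total weight of the $q\le m$ with $\theta_q\in U$ and $X_q\in x+\rho K$ lies between the two numbers*

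$$\int_U(\kappa(s)\pm o_P(1))\,\mathbf 1\{B_r(s)\in x+(1\pm o_P(1))\rho K\}\,ds .\tag{14}$$

*The total weight of the $q>m$ with $X_q\in x+\rho K$ is $o_P(\rho^2)$, uniformly in $x$.*

*Proof.* Take cells $J$ of equal length, about $m^{-1}\log^{\nu'}r$. The supremum and the variation of $\gamma^2$ on $[s_0,T]$ are $\tilde O(1)$. Also $d\alpha\le s_0^{-2}d\theta$ and $\theta(\infty)-\theta(T)=o(1/m)$. Summation by parts in (13) gives

$$\sum_{q\le m,\ \theta_q\in J}\gamma(\tau_q)^2=m|J|+\tilde O\big(\sqrt{m|J|}\big).$$

For $\nu'$ large this is $(1+o_P(1))m|J|$. So each cell is occupied and has weight $\int_J\kappa+o_P(|J|)$.

By (12) and the Brownian modulus of continuity, each $X_q$ is within $\tilde O(m^{-1/2})$ of all values of $B_r$ on its cell. For $\nu$ large this distance is $o_P(\rho)$, which proves (14).

By Lemma 2.2, at most $1+Cr\epsilon$ indices $q>m$ have $X_q\in x+\rho K$. Their weight is $O(\epsilon\log^3r)$, which is $o_P(m\epsilon^2)$ when $\nu>3$. ∎

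**Theorem 3.4.** *Let $n\ge2$, let the weights have profile $\kappa$, and let $\epsilon$ be admissible. Suppose that $\kappa$ has a unique maximizer $\tau^*$ on $\{\tau\le\infty:\alpha(\tau)\ge1/(2-2\eta)\}$. Then, in the original coordinates,*

$$\frac{\hat p}m\to\alpha(\tau^*)\ \text{ in probability},\qquad\sqrt m\,(\bar x_{\hat p}-x^*)\Rightarrow\mathcal N\Big(0,\ \frac{v(\tau^*)}{h(\tau^*)^2}\,\Sigma^{-1}\Big).$$

*Proof.* The convergence in Lemma 3.2 is almost sure, so it holds simultaneously for all small radii. By contiguity it applies, in probability, to $B_r$ and the random radius $\rho$. By Lemma 2.3, $\alpha(\min_{q\le m}\tau_q)\to1/(2-2\eta)$.

*Step 1: the winner has a voter near $\tau^*$.* Put $\theta^*=\theta(\tau^*)$ and $\kappa^*=\kappa(\tau^*)>0$. Fix a neighbourhood of $\theta^*$. Outside it, $\kappa\le\kappa^*-3\beta$ on the range of the voters, for some $\beta>0$. By Lemmas 3.2 and 3.3, the voters outside the neighbourhood, together with those with $q>m$, give any candidate at most $(\kappa^*-2\beta)\chi(\rho)$.

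Choose an interval $J$ in the interior of the range on which $\kappa>\kappa^*-\beta/2$. For any small fixed $\beta'>0$, Lemma 3.2 gives $s\in J$ with

$$L_J\big(B_r(s)+(1-\beta')\rho K\big)\ge(1-3\beta')\chi(\rho).$$

A candidate $p$ in the cell of $s$ has $X_p=B_r(s)+o_P(\rho)$. By (14), it receives at least $(\kappa^*-\beta)\chi(\rho)$. The winner therefore has a voter in the neighbourhood, with probability tending to one. Since the neighbourhood was arbitrary, the winner has a voter $q\le m$ with $\theta_q\to\theta^*$ in probability.

*Step 2: the elected solution.* We have $\bar x_{\hat p}-\bar x_q=o_P(m^{-1/2})$. Given the $u_i$, the values $G(0,\tau)$ are partial sums of independent centred vectors. Kolmogorov's maximal inequality shows that $G(0,\tau_q)-G(0,\tau^*)=o_P(\sqrt m)$. By (8),

$$\sqrt m\,\bar x_{\hat p}=\frac{G(0,\tau^*)}{h(\tau^*)\sqrt m}+o_P(1).\tag{15}$$

The central limit theorem gives the second claim.

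*Step 3: the case $\hat p\le m$.* On this event, (12) gives $B_r(\theta_{\hat p})-B_r(\theta^*)\to0$. For $n\ge2$, Brownian motion almost surely visits the point $B(\theta^*)$ at no other time. By contiguity, $\theta_{\hat p}\to\theta^*$. Lemma 2.3 then gives $\hat p/m\to\alpha(\tau^*)$.

*Step 4: the case $\hat p>m$.* Put $d_j=(\omega_1+\dots+\omega_j)/\sqrt m$. Both $\bar x_{\hat p}$ and $\bar x_m$ are $O_P(m^{-1/2})$, so Lemma 2.2 gives $d_{\hat p-m}=O_P(1)$. In particular $\hat p-m=o_P(m)$, which completes the proof if $\tau^*=\infty$.

Let $\tau^*<\infty$, and suppose that $P(\hat p>m)\ge c$ along a subsequence. Choose $R$ so that, with probability at least $c/2$, we also have $d_{\hat p-m}\le R$ and $\sqrt m\|\bar x_{\hat p}\|\le R/2$. For $\|y\|\le R$, let $O_j(y)$ be the sum of the $j$ smallest outlier terms $\frac12F_i(y/\sqrt m)^2$, minus its value at $y=0$.

The $j$-th smallest term has Lipschitz constant at most $C\omega_j/\sqrt m$. Hence $\operatorname{Lip}(O_j-O_{j'})\le C|d_j-d_{j'}|$. If $d_j\le R$, then $O_j$ is a minimum of functions with Hessians $O(R/\sqrt m)$. By the Arzelà–Ascoli theorem, along a further subsequence the sets $\{(d_j,O_j):d_j\le R\}$ converge in Hausdorff distance. The limit is a family $\{(d,O^d)\}$ of concave functions with $\operatorname{Lip}(O^d-O^{d'})\le C|d-d'|$.

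By Lemma 2.2, $\bar x_{\hat p}$ minimizes the sum of all regular terms and the $\hat p-m$ smallest outlier terms. Uniformly on the ball, the regular terms add up to

$$\text{constant}+\tfrac12\|y-G(0,\infty)/\sqrt m\|^2+o_P(1).$$

Let $(X,X^*)$ be the Gaussian limit of $G(0,\infty)/\sqrt m$ and (15). By the portmanteau theorem, with positive probability $X^*$ is an interior minimizer of $\frac12\|y-X\|^2+O^d(y)$ for some $d$. At such a point the concave function $O^d$ is differentiable, and $X=X^*+\nabla O^d(X^*)$.

Given $X^*$, the possible right-hand sides form a Lipschitz image of a subset of $\mathbb R$, which is a null set since $n\ge2$. But the conditional law of $X$ is Gaussian with nonsingular covariance $(v(\infty)-v(\tau^*))I$. This is a contradiction, so $P(\hat p>m)\to0$. ∎

The hypothesis $n\ge2$ is necessary.

**Proposition 3.5.** *Let $n=1$ and $k=0$, with equal weights and an admissible tolerance. For every $a\in[1/2,1]$ and every sequence $\beta_r\to0$, we have $P(|\hat p/r-a|\le\beta_r)\to0$.*

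*Proof.* Take $w_q=1/m$, so that $\kappa=\gamma^{-2}$. Let $\ell_s^x$ denote local time, and put $\Psi(x)=\int\kappa(s)\,d\ell_s^x$, integrated over the times $s=\theta(\tau)$ with $\alpha(\tau)\ge1/2$. By (14) and the continuity of local time, $C_p=2\rho\,(\Psi(B_r(\theta_p))+o_P(1))$ uniformly in $p$. Thus $\Psi(B_r(\theta_{\hat p}))-\max\Psi\to0$. By contiguity, it suffices to show that $B(s)$ almost surely does not maximize $\Psi$, for each fixed $s$ in this range.

For Brownian motion started at zero, Yor [16] proved that, as $\beta\downarrow0$, the field $\frac12\beta^{-1/2}(\ell_t^{\beta y}-\ell_t^0)$, $t,y\ge0$, converges in law to $\mathbb B(\ell_t^0,y)$, where $\mathbb B$ is an independent Brownian sheet. Apply this to the two independent motions that run forwards and backwards from time $s$. Since $\kappa$ has bounded variation, the process $\beta^{-1/2}(\Psi(B(s)+\beta y)-\Psi(B(s)))$ converges in law to a Brownian motion in $y$ times an independent positive factor. The limit almost surely takes positive values on $[0,1]$. The portmanteau theorem completes the proof. ∎

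## 4 Consequences for robust fitting

In the two corollaries below, $n\ge2$ and the tolerance is admissible. Minimizers are taken over the range of $\tau$ in Theorem 3.4.

### 4.1 The original vote

By (8), the influence of a point on the solution with cut-off $\tau$ is $\Sigma^{-1}a\,\xi\,\mathbf 1\{|\xi|\le\tau\}/h(\tau)$. Its largest norm, the gross-error sensitivity, is a constant multiple of $\gamma(\tau)$.

**Corollary 4.1.** *If $\gamma$ has a unique minimizer $\tau^*$, the conclusions of Theorem 3.4 hold for the vote (2). Since $\tau^*<\infty$, the vote rejects a positive fraction of the regular points. For $\mathcal N(0,\sigma^2)$ noise,*

$$\tau^*\approx2.137\,\sigma,\qquad\alpha(\tau^*)\approx0.9674,$$

*and the efficiency relative to least squares on the regular points is $h(\tau^*)\approx0.794$.*

*Proof.* The weights $1/m$ have profile $\gamma^{-2}$, which vanishes at infinity. For Gaussian noise take $\sigma=1$, so that $v=h$. The derivative of $h/\tau$ has the sign of $2\tau^3f-h$. This function vanishes at zero, tends to $-1$, and has derivative $2\tau^2(2-\tau^2)f$. It therefore has exactly one positive zero. That zero solves $\alpha(\tau)=2\tau(1+\tau^2)f(\tau)$, which gives the stated values. It lies in the range because $1/(2-2\eta)\le5/8$. ∎

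### 4.2 An efficient vote

We give each solution a weight equal to the share of its last trusted point in the LOVO value. A cap limits the weight of solutions that trust outliers:

$$w_q=\min\Big\{\frac{\tau_q^2}{2S_q(\bar x_q)},\ \frac{\log^3r}{r}\Big\}.\tag{16}$$

**Corollary 4.2.** *If the asymptotic variance factor $v/h^2$ has a unique minimizer $\tau^*\le\infty$, the conclusions of Theorem 3.4 hold for the weights (16). For Gaussian noise, $(r-\hat p)/r\to\eta$ in probability, and $\bar x_{\hat p}$ differs by $o_P(r^{-1/2})$ from the least squares fit to the regular points.*

*Proof.* For $q\le m$, the ordered absolute residuals of the regular points at $\bar x_q$ are uniformly within $o_P(1)$ of the $u_{(j)}$. Hence $2S_q(\bar x_q)=m(v(\tau_q)+o_P(1))$ and $\tau_q=O_P(\log r)$, so the cap is inactive. The profile is $\tau^2/(v\gamma^2)=h^2/v$. For Gaussian noise it equals $h/\sigma^2$, so $\tau^*=\infty$. The last claim follows from (15) and from (8) at $p=m$. ∎

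### 4.3 The choice of tolerance

The choice

$$\epsilon=r^{-1/4}\,\|\bar x_{\lceil r/2\rceil}-\bar x_{\lceil3r/4\rceil}\|$$

is always admissible. Indeed, by (12), $\sqrt r$ times the norm is bounded away from zero and infinity in probability. With (16), it gives a method that needs neither the noise level nor the number of outliers.

The default in [5] is $\epsilon=\min(M)+\operatorname{avg}(M)/(1+\sqrt r)$, where $M_{pq}=\|\bar x_p-\bar x_q\|$. Suppose that the outlier errors lie in $[\Delta,C\Delta]$, with $\Delta\ge\log^2r$. By Theorem 2.7, $\min(M)=\tilde O(1/r)$. Lemmas 2.2 and 2.3, together with the bound $\|\bar x_p-x^*\|\le C(1+\Gamma+k\Delta/r)$ from the proof of Lemma 2.2, give

$$c\,\frac{k^2\Delta}{r^2}-\tilde O(r^{-1/2})\le\operatorname{avg}(M)\le C\,\frac{k^2\Delta}{r^2}+O_P\Big(\frac{k\log r}r\Big)+\tilde O(r^{-1/2}).$$

The default is therefore admissible when $r^{3/2}\log^Cr\le k^2\Delta=o(r^2)$, for $C$ large.

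Without outliers, the second term of the default is of order $1/r$. This misses the admissible range by a logarithmic factor, and our results do not cover that case. At the other end, if $k=0$ and $\epsilon\sqrt r\to\infty$, all candidates tie with probability tending to one.

## 5 Conclusions

For admissible tolerances and at least two parameters, the vote among LOVO solutions finds the place where the sequence of solutions moves most slowly. That place is the trimming level of least gross-error sensitivity, and it lies strictly below the number of regular points. The weights (16) move it to the level of least variance.

The results concern global minimizers, i.i.d. regular points and one-sided gross outliers. They are asymptotic and give no rate of convergence. The excess of rejected points agrees in direction with the experiments in [5], but we do not claim to predict its size at $r=100$. Tolerances of exact order $1/r$, where the discreteness of the path matters, remain open.
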